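# Self-Made Bottlenecks: The Limits of Topology-Aware Pricing under Demand Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolls derived from network topology, for example from Forman–Ricci curvature, have been proposed to protect bottlenecks when demand shifts. We study how much protection is possible in the worst case. Link costs are polynomials of degree at most $p$ with nonnegative coefficients, and demand may shift arbitrarily subject to equal limits on the departures and arrivals of $N$ zones. We prove that if a directed network can serve all-to-all demand at these limits with trip costs at most $T$, then no equilibrium trip costs more than $O_p(\sqrt{\log N})\,3^{\sqrt{2p\log_3N}}\,T$ after any shift. This is tight up to a factor $O_p(\log N)$. We then show that on networks of large girth with a zone at every node, selfish traffic creates bottlenecks that no fixed toll can prevent. Consider networks of identical links that could carry every shifted demand within capacity on paths of at most $\ln^2N$ links. Over this class, the worst-case volume-to-capacity ratio under the best fixed toll is $\exp(\Theta(\sqrt{\log N/p}))$.

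## I. INTRODUCTION

Roads are built and priced for a forecast demand. The number of trips that begin and end in each zone is easier to forecast than the way these trip ends are paired. A planner therefore needs to know what selfish route choice can do to individual links and travelers when the pairing changes, and whether a toll set in advance can limit the damage.

Paul, Williams, Wang, Qin, Li and Deshmukh [1] propose a structural remedy. They add to the Pigouvian toll a fixed penalty on links of negative Forman–Ricci curvature (FRC). Their theorems hold for any nonnegative penalty, so the evidence for the role of topology is experimental, and they leave broader structural guarantees to future work. Their proposal raises two questions. If a network has no structural bottleneck, how badly can a demand shift overload it? Can a toll that knows the entire topology prevent the overload?

Much of the existing theory concerns total cost. For BPR latencies, fixed subsidies make selfish routing socially optimal at every demand [2], and the price of anarchy responds moderately to uniform demand growth [3]. Results on individual links and travelers with many origin–destination (OD) pairs are largely negative. Their sensitivity to demand cannot be bounded in general [4], and the price of anarchy for maximum latency grows with the network [5], [6]. For maximum congestion in atomic games with $m$ resources and costs of degree $p$, it is $\Theta(m^{1/(p+1)})$ [7]. Even on a bounded-degree expander with $N$ nodes, bounding one link's cost by the total cost gives only a load of about $N^{1/(p+1)}$.

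Prescribed routes do much better. Routing through a random intermediate node [8] and electrical routing [9] have polylogarithmic congestion on expanders. Borodin and Hopcroft [10] showed that fixing one path per OD pair forces polynomial congestion when degrees are bounded. We show that, in the worst case, optimally tolled selfish routing lies strictly between the polylogarithmic and polynomial regimes. The cause is a cascade: congestion on many links makes detours expensive, which traps heavier traffic on fewer links, and so on.

**Contributions.** For costs of degree at most $p$ and demands with bounded trip ends, we prove the following.

*(1) Robustness:* If the all-to-all (gravity) demand can be served with trip costs at most $T$, every equilibrium trip costs at most $N^{o(1)}T$ after any shift, whatever the size or topology of the network (Theorem 1). The bound extends to balanced base demands with a spectral gap (Proposition 1).

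*(2) Sharpness:* The growth rate $3^{\sqrt{2p\log_3N}}$ is attained up to a logarithmic factor, and re-pairing any fixed fraction of the trips suffices (Theorem 2).

*(3) Limits of pricing:* On every strongly connected network with degrees at most $\Delta$, girth at least $2p\log_2\Delta+5$ and equal zones at all nodes, some demand puts a quarter of a zone's traffic on one link. This holds for all positive link costs of degree at most $p$, tolls included (Theorem 3).

*(4) The minimax rate:* For identical links with adequate capacity and short routes, we determine the logarithm of the best achievable worst-case overload up to a constant factor (Theorem 4).

## II. PRELIMINARIES

### A. Traffic Networks and Demands

A network is a finite directed graph $G=(V,\mathcal E)$ without loops or parallel links. Opposite links are allowed and have separate flows. Trips begin and end in a set $Z\subseteq V$ of *zones*. Zone $v$ has *size* $a_v>0$, and we put
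$$\pi_v:=\frac{a_v}{\sum_z a_z},\qquad N:=\frac1{\min_v\pi_v}.$$
For equal zones, $N$ is the number of zones. A demand is a nonnegative matrix $d$ on $Z\times Z$, where trips from a zone to itself use the empty path. The *gravity demand* is $\bar d(s,t):=a_s\pi_t$. A flow for $d$ distributes each $d(s,t)$ over simple paths and induces link flows $f_e$. We write $x_+=\max\{x,0\}$.

### B. Tolls and Wardrop Equilibrium (WE)

The *perceived cost* $\tilde\ell_e(f_e)$ of a link is its latency plus its toll. The BPR latency is $\ell_e(x)=t_e^0[1+b_e(x/c_e)^p]$ with $t_e^0,b_e,c_e>0$. A fixed toll $\tau$ gives $\tilde\ell_e=\ell_e+\tau_e$.

Given a flow, let $\xi_e:=\tilde\ell_e(f_e)$, and let $\operatorname{dist}$ be the shortest-path distance for the lengths $\xi$. The flow is a WE if every used path is a shortest path. A WE exists for continuous nondecreasing costs, and its link flows are unique if the costs are strictly increasing [11].

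### C. Curvature and Locally Tree-Like Networks

Let $G^{\rm u}$ be the simple undirected projection of $G$. The FRC used in [1] is $F_e=4-\deg u-\deg v+3T_e$, where $T_e$ counts the triangles of $G^{\rm u}$ containing $e=uv$. The *girth* of $G$ is the length of a shortest cycle of $G^{\rm u}$. If $G^{\rm u}$ is $\Delta$-regular and triangle-free, every link has curvature $4-2\Delta$.

Fix a root $o$ and an integer $H\ge1$. A node at $i$ hops from $o$ in $G^{\rm u}$ has *height* $(H-i)_+$. Let $\partial$ be the set of nodes of height zero. If the girth exceeds $2H$, the edges with an end outside $\partial$ form a tree rooted at $o$, and each child is one unit lower than its parent.

An *alternative* to a simple directed path is a different simple directed path with the same ends. Since paths in a tree are unique,
$$\text{every alternative to a path in this tree visits }\partial.\tag{1}$$

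## III. PROBLEM STATEMENT AND SOLUTION APPROACH

**Problem Statement.** The planner knows the network, the latencies and the zone sizes, and sets the tolls. The demand may then be any element of
$$\mathcal D:=\Big\{d\ge0:\ \sum_t d(v,t)\le a_v,\ \ \sum_s d(s,v)\le a_v\ \text{ for all }v\in Z\Big\}.$$
This is the hose model of network design [12]. We ask for the largest equilibrium trip cost and the largest ratio $f_e/c_e$ over $\mathcal D$. The second quantity measures bottleneck protection, one of the two objectives of [1]. We do not study the other, the total-cost ratio.

**Solution Approach.** We assign each node a *depth*, the cost of traveling between it and the bulk of the network. A shortest path between zones of depth at most $R$ cannot reach depth greater than $3R$. Links beyond that depth are therefore loaded only by trips with an end deeper than $R$, and loading them heavily takes many such trips. The upper bound iterates this observation, in the manner of De Giorgi's truncation method for elliptic equations [13]. The lower bounds choose demands for which depth does grow geometrically.

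## IV. THEORETICAL ANALYSIS

Fix a real number $p\ge1$ and put
$$K:=\Big\lceil\sqrt{2p\log_3N}\,\Big\rceil .$$
Asymptotic statements refer to $N\to\infty$ with $p$ fixed. We use two assumptions.

**(A1) Polynomial growth:** Each $\tilde\ell_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous and nondecreasing, and $\tilde\ell_e(\lambda x)\le\lambda^p\tilde\ell_e(x)$ for all $\lambda\ge1$ and $x\ge0$.

**(A2) Reference flow:** The demand $\bar d$ has a flow, with link flows $g$, whose used paths $P$ all satisfy $\sum_{e\in P}\tilde\ell_e(g_e)\le T$, where $T>0$.

Assumption (A1) holds for polynomials of degree at most $p$ with nonnegative coefficients. It thus covers BPR latencies with any fixed toll $\tau_e\ge-t_e^0$, and with flow-dependent marginal-cost tolls under any nonnegative link weights. The reference flow in (A2) need not be an equilibrium. Since $\bar d\in\mathcal D$, (A2) is necessary for a bound of $T$ on all trip costs over $\mathcal D$.

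### A. Demand Robustness

**Theorem 1 (Worst trip under a demand shift).** *Under (A1) and (A2), for every $d\in\mathcal D$, every WE for $d$, and all zones $s,t$,*
$$\operatorname{dist}(s,t)\le6^p(2K+5)\,3^K\,T.\tag{2}$$

*Proof.* Choose the unit of flow so that $a_v=\pi_v$. Delete the nodes that lie on no walk between zones. Define the depths
$$A(v):=\sum_{z\in Z}\pi_z\operatorname{dist}(v,z),\qquad B(v):=\sum_{z\in Z}\pi_z\operatorname{dist}(z,v),$$
which are finite by (A2). Averaging the triangle inequality gives
$$\operatorname{dist}(s,t)\le A(s)+B(t),\qquad A(u)\le\operatorname{dist}(u,v)+A(v).\tag{3}$$
Put $E_A(R):=\sum_{v\in Z}\pi_v(A(v)-R)_+$, define $E_B$ likewise, and let $E:=E_A+E_B$.

Given $\lambda\ge1$, call a link *light* if $f_e\le\lambda g_e$ and *heavy* otherwise. By (A1), the light links of a used reference path have total $\xi$-length at most $\lambda^pT$.

*Step 1: the mean depth.* Let $M:=\sum_{s,t}\pi_s\pi_t\operatorname{dist}(s,t)=E_A(0)=E_B(0)$. Equilibrium paths are shortest, so (3) and $d\in\mathcal D$ give
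$$\sum_ef_e\xi_e=\sum_{s,t}d(s,t)\operatorname{dist}(s,t)\le2M.$$
Separating light and heavy links with $\lambda=4$ yields $M\le\sum_eg_e\xi_e\le4^pT+M/2$. Hence
$$E(0)=2M\le4^{p+1}T\le3\cdot6^pT.\tag{4}$$

*Step 2: a recursion.* We claim that for $R\ge6^pT$ and $\lambda\ge1$,
$$E(3R+\lambda^pT)\le\frac6\lambda\,E(R).\tag{5}$$
Let $\varphi:=(A-3R)_+$. For $e=(u,v)$ put $\delta_e:=(\varphi(u)-\varphi(v))_+$. By (3), $\delta_e\le\min\{\xi_e,\varphi(u)\}$.

Consider a used reference path $P$ from $s$ to a zone $z$ with $\varphi(z)=0$. Then $\varphi(s)\le\sum_{e\in P}\delta_e$, so
$$(A(s)-3R-\lambda^pT)_+\le\sum_{e\in P\text{ heavy}}\delta_e.$$
Since $3R\ge2M$, Markov's inequality shows that such zones $z$ have $\pi$-mass at least $1/2$. Such paths from $s$ therefore carry at least $\pi_s/2$ of reference flow. Summing over them, weighted by their flows, gives
$$\tfrac12E_A(3R+\lambda^pT)\le\sum_{e\text{ heavy}}g_e\delta_e\le\frac1\lambda\sum_ef_e\delta_e.\tag{6}$$

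Now let $P$ be a used equilibrium path from $s$ to $t$, and put $\psi(v):=(\operatorname{dist}(v,t)+A(t)-3R)_+$. By (3), $\psi\ge\varphi$. Because $P$ is shortest, each of its links $e=(u,v)$ satisfies
$$\psi(u)-\psi(v)=\min\{\xi_e,\psi(u)\}\ge\delta_e.$$
Telescoping and using (3) again,
$$\sum_{e\in P}\delta_e\le\psi(s)\le(A(s)-R)_++(B(t)-R)_++(A(t)-R)_+.$$
Summing over the equilibrium flow gives $\sum_ef_e\delta_e\le2E_A(R)+E_B(R)$. With (6),
$$E_A(3R+\lambda^pT)\le\frac2\lambda\big(2E_A(R)+E_B(R)\big).$$
Reversing all links and trips preserves the hypotheses and exchanges $A$ and $B$. Adding the two resulting inequalities proves (5).

*Step 3: iteration.* Let $\lambda_j:=6\cdot3^{j/p}$ and $R_j:=6^p3^j(j+1)T$. Then $R_j=3R_{j-1}+\lambda_j^pT$ for $j\ge1$, so (5) gives
$$E(R_K)\le3^{-K(K+1)/(2p)}E(R_0)\le E(0)/N.$$
Every zone has $\pi_v\ge1/N$. Therefore
$$A(s)+B(t)\le2R_K+N\,E(R_K)\le2R_K+E(0),$$
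and (2) follows from (3) and (4). ∎

**Corollary 1 (Link overload).** *Assume (A1), (A2), BPR latencies and nonnegative tolls. For $\sigma\ge1$ and $d\in\sigma\mathcal D$, every link satisfies*
$$\frac{f_e}{c_e}\le6\sigma\left(\frac{(2K+5)\,3^K\,T}{b_et_e^0}\right)^{1/p}.$$

*Proof.* Multiplying the zone sizes and the reference flow by $\sigma$ preserves $N$ and replaces $T$ by $\sigma^pT$. A loaded link lies on a shortest path between zones and costs at least $b_et_e^0(f_e/c_e)^p$. Apply (2). ∎

The base demand need not be of gravity form. Call $d_0$ *balanced* if its row sum and column sum at each zone $v$ both equal $a_v$. Then $W(s,t):=d_0(s,t)/a_s$ is a Markov matrix with stationary law $\pi$. We say that $d_0$ has *gap* $\gamma\in(0,1]$ if $\langle\phi,W\phi\rangle\le(1-\gamma)\|\phi\|^2$ for all $\phi\in L^2(\pi)$ of mean zero. The following is a standard random-walk argument.

**Proposition 1 (General base demands).** *Assume (A1). Let $d_0$ be balanced with gap $\gamma$, and suppose it has a flow with link flows $g^0$ and trip costs at most $T_0$. Put $k:=\lceil4\gamma^{-1}\ln(2N)\rceil$. Then $\bar d$ has a flow with $g\le kg^0$ in which each used path is contained in a union of at most $k$ used base paths. In particular, (A2) holds with $T=k^{p+1}T_0$.*

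*Proof.* Let $Q:=(I+W)/2$. Since $W$ is a contraction of $L^2(\pi)$, we have $\|Q\phi\|^2\le(1-\gamma/2)\|\phi\|^2$ for $\phi$ of mean zero. Applying this $k$ times to $\phi=\mathbf 1_t-\pi_t$ gives
$$\left|\frac{Q^k(s,t)}{\pi_t}-1\right|\le\frac{e^{-\gamma k/4}}{\sqrt{\pi_s\pi_t}}\le\frac12.$$
Start mass $2a_s$ at each zone $s$ and run $k$ steps of $Q$, routing each move in the proportions of the base flow. By stationarity, each step produces link flows $g^0$. At least $a_s\pi_t$ travels from $s$ to $t$. Discard the excess and erase loops. The cost bound follows from (A1). ∎

For such base demands, Corollary 1 covers every $d\le\sigma d_0$, and hence stress tests of both kinds used in [1]. Taking $d=d_0$ in Theorem 1 also bounds the price of anarchy for maximum latency by $\gamma^{-(p+1)}N^{o(1)}$.

### B. Sharpness

We next show that the base 3 and the exponent in (2) cannot be improved. The network consists of nested Braess graphs. Recursive Braess-type networks were used in [6] to obtain exponential lower bounds for unrestricted latencies.

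**Theorem 2 (A small shift triggers the cascade).** *Let $\varepsilon\in(0,1]$, and let the integer $N$ be large in terms of $p$ and $\varepsilon$. There is an untolled network with $N$ zones of size 1, each of whose links has zero latency or a BPR latency of exponent $p$, with the following properties.*

*(i) Every WE for $\bar d$ keeps all BPR links within capacity and has trip costs at most $4K$.*

*(ii) For some permutation matrix $d'$, every WE for $(1-\varepsilon)\bar d+\varepsilon d'$ has a trip of cost at least $(\varepsilon/15)^p\,3^{K-3}$.*

*Proof.* Put
$$\kappa:=\log_3(15/\varepsilon),\qquad m:=\big\lfloor\sqrt{2p\log_3N}-1-p\kappa\big\rfloor,\qquad q_j:=\big\lceil14\cdot3^{j/p}/\varepsilon\big\rceil.$$
Let $n_m:=1$ and $n_j:=q_jn_{j+1}$ for $0\le j<m$. Then
$$\log_3(n_0q_m)\le(m+1)\kappa+\frac{m(m+1)}{2p}\le\frac{(m+1+p\kappa)^2}{2p}\le\log_3N.\tag{7}$$

Level $j\in\{0,\dots,m\}$ has four nodes $u_j,s_j,t_j,v_j$. Call a link *free* if its latency is zero. The links are:

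- free links $u_j\to s_j$, $u_j\to t_j$, $s_j\to v_j$ and $t_j\to v_j$;
- for $j<m$, free links $s_j\to v_{j+1}$ and $u_{j+1}\to t_j$;
- for $j<m$, two *narrow $j$-links* $s_j\to u_{j+1}$ and $v_{j+1}\to t_j$, with latency $1+(x/(7n_{j+1}))^p$;
- a return link $v_0\to u_0$, with latency $1+(x/N)^p$.

Attach $n_j$ zones to each of $s_j$ and $t_j$ by free two-way links. Levels $j$ and above then hold at most $3n_j$ zones, and $3n_0\le N$ by (7). Attach the remaining zones to $u_0$ in the same way.

(i) Consider a shortest path that uses a narrow $j$-link and has neither end above level $j$. It enters the higher levels from $s_j$ and leaves them to $t_j$, at positive cost. It cannot reach $s_j$ from $u_j$, because $u_j\to t_j$ is free. It cannot continue from $t_j$ to $v_j$, because $s_j\to v_j$ is free. It therefore runs from a zone at $s_j$ to a zone at $t_j$.

Such trips have volume $n_j^2/N\le n_{j+1}$, since $n_jq_j\le n_0q_m\le N$. Trips with an end above level $j$ have volume at most $6n_{j+1}$. So the narrow links are within capacity, as is the return link. Each trip costs at most $2(2m+1)\le4K$.

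(ii) Let $d'$ exchange the zones at $s_j$ with those at $t_j$, for every $j$, and fix the others. Put $D_j:=\operatorname{dist}(s_j,t_j)$. Each narrow $j$-link costs at least $D_j$, since it forms an $s_j$–$t_j$ path together with one free link. We prove $D_j\ge3^j$ by induction. At least $\varepsilon n_j$ travelers go from zones at $s_j$ to zones at $t_j$.

Suppose they all use narrow $j$-links. One of these links then carries at least $\varepsilon n_j/2\ge7n_{j+1}3^{j/p}$ of them. It costs at least $3^j$ and lies on a shortest $s_j$–$t_j$ path, so $D_j\ge3^j$.

Otherwise, some shortest $s_j$–$t_j$ path avoids the narrow $j$-links. This always happens for $j=m$. That path must be
$$s_j,\ v_j,\ t_{j-1},\ v_{j-1},\dots,v_0,\ u_0,\ s_0,\ u_1,\dots,u_j,\ t_j,$$
so $D_j\ge1+2\sum_{i<j}D_i\ge3^j$.

Finally, $m\ge K-3-p\kappa$ gives the stated bound on $D_m$. ∎

Thus (2) is tight up to a factor $O_{p,\varepsilon}(\log N)$.

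### C. Bottlenecks without Structure

The preceding network has visibly special links, which a planner might toll. The cascade also occurs when all links have the same curvature and the same cost.

**Proposition 2 (Any link can become the bottleneck).** *Let $L\ge1$ be an integer and $m:=\lceil pL\rceil+2$. Let $G$ be the two-way network on a connected 3-regular graph of girth greater than $2mL$. Suppose every node is a zone of size 5, and all links have the same perceived cost $\tilde\ell$ satisfying (A1). Then for every link $e$, some $d\in\mathcal D$ has a WE with $f_e=2^L$.*

*Proof.* Root the tree of Section II-C at an end of $e$, with $H=mL$. *Block* $k$ consists of the tree links between heights $(k-1)L$ and $kL$. Define $\phi_k$ by $1+\phi_k=\min\{2^{(k-2)_+/p},2^L\}$.

Put one unit of one-link trips on every link of $G$. At each node of height $kL$, $1\le k\le m$, order the children cyclically. The subtree of each child has $2^{L-1}$ nodes at height $(k-1)L$. Match these to the corresponding nodes of the next child, and send $\phi_k/2^{L-1}$ along each matched tree path. Every node sends at most $3+2$ and receives at most $3+2$.

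A link $i$ levels below the top of block $k$ carries $1+2^{-i}\phi_k$, so $f_e=2^L$. Crossing block $k$ once costs
$$w_k:=\sum_{i=0}^{L-1}\tilde\ell(1+2^{-i}\phi_k).$$
We have $w_2=w_1$. Corresponding flows in consecutive blocks differ by a factor of at most $2^{1/p}$, so $w_{k+1}\le2w_k$. By induction, $w_k\le\sum_{i<k}w_i$ for $k\ge2$.

A trip inside block $k\ge2$ costs at most $2w_k$. By (1), each alternative crosses every lower block twice and so costs at least as much. The remaining trips use one link of the minimum cost $\tilde\ell(1)$. The flow is therefore a WE. ∎

This applies to the combined toll of [1]. For identical BPR links and a base demand that is uniform on adjacent pairs, both the Pigouvian toll and the FRC penalty are the same on every link.

### D. Limits of Pricing

We now let the planner choose a different cost function on every link. The difficulty is that the demand must be built against unknown, possibly very uneven costs. We obtain it from a fixed-point argument.

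**Theorem 3 (Tolls cannot stop the cascade).** *Let $G$ be strongly connected, with in-degrees and out-degrees at most $\Delta$, at least two nodes, and girth at least $2p\log_2\Delta+5$. Let every node be a zone of size $a$. For any strictly positive perceived costs satisfying (A1), some $d\in\mathcal D$ has a WE with $\max_ef_e\ge a/4$.*

*Proof.* Choose the unit of flow so that $a=4\Delta$. Let $H:=\lfloor p\log_2\Delta\rfloor+2$. Then the girth exceeds $2H$, and $2^H>2\Delta^p$. If some nonempty simple path has no alternative, send $a$ along it and the claim follows. So assume that every such path has an alternative.

*Step 1: choosing the root.* Let $\theta>0$ be the minimum, over directed cycles, of the mean of $\tilde\ell_e(1)$ along the cycle. The weights $\tilde\ell_e(1)-\theta$ have no negative cycle. Hence there is a potential $\omega:V\to\mathbb R$ with
$$\tilde\ell_{uv}(1)+\omega(u)-\omega(v)\ge\theta\quad\text{for all }(u,v)\in\mathcal E.\tag{8}$$
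Equality holds along a minimizing cycle. By averaging, that cycle has consecutive links $e_1=(w,o)$ and $e_2=(o,w')$ with
$$\tilde\ell_{e_1}(1)+\tilde\ell_{e_2}(1)\le2\theta,\tag{9}$$
where $w=w'$ is allowed. Use the tree of Section II-C with root $o$ and height $H$.

For any flow, define the *reduced costs* $\hat\xi_{uv}:=\xi_{uv}+\omega(u)-\omega(v)$. They rank paths with the same ends exactly as $\xi$ does, and cycles have positive reduced cost. In this proof, $A(v)$ is the least reduced cost of a walk from $v$ to $\partial$, and $B(v)$ is that of a walk from $\partial$ to $v$. Both are finite and continuous in the flow.

For $x\notin\partial$, call an in-neighbor $y$ an *entry* of $x$ if $B(x)=B(y)+\hat\xi_{yx}$. Call an out-neighbor $z$ an *exit* of $x$ if $A(x)=\hat\xi_{xz}+A(z)$. Entries and exits exist, and the link from an entry $y$ is a shortest path from $y$ to $x$.

*Step 2: choosing the demand.* A *turn* is a path $y\to x\to z$ in which $y$ and $z$ are distinct children of $x$. Consider three groups of nonnegative variables.

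(a) Each link has a volume of one-link trips. It is at most $\Delta$ on $e_1$ and $e_2$, and at most 1 elsewhere.

(b) Each turn has a volume of trips. The total starting at any node is at most $\Delta$, and so is the total ending at any node.

(c) Each $x\notin\partial$ has weights on its incoming links that sum to $\Delta$. The weight on a link from a child of $x$ is sent along that link as one-link trips. The weight on a link from the parent of $x$ generates no traffic.

These variables form a point $\zeta$ of a nonempty compact convex set, and $\zeta$ determines a flow. A node sends at most $2\Delta$ in (a) and $\Delta$ in (b). It sends at most $\Delta$ in (c), because it has at most one parent. The same bounds hold for arrivals, so the demand of this flow belongs to $\mathcal D$.

Define a continuous map $\Gamma$ with one coordinate per variable. In (a) and (b), the coordinate is the cost of the path minus that of its cheapest alternative. In (c), the coordinate of the link $(y,x)$ is $B(y)+\hat\xi_{yx}$. A continuous map on a nonempty compact convex set admits a solution of its variational inequality [14, Cor. 2.2.5]. So there is a feasible $\zeta$ with
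$$\langle\Gamma(\zeta),\zeta'-\zeta\rangle\ge0\quad\text{for all feasible }\zeta'.\tag{10}$$

A positive variable in (a) or (b) can be decreased, so its coordinate of $\Gamma$ is nonpositive and its path is shortest. In (c), (10) places all the weight on links from entries. The flow is therefore a WE for its own demand.

Suppose, for a contradiction, that $f_e<\Delta$ on every link. The turns starting at a given node share their first link, and those ending at a given node share their last link. Hence all upper bounds in (b) are slack, as are those of $e_1$ and $e_2$ in (a). By (10),
$$\begin{gathered}\text{every turn, each of }e_1,e_2,\text{ and every link with }f_e<1\\ \text{has an alternative that costs no more.}\end{gathered}\tag{11}$$

*Step 3: every reduced cost is at least $\theta$.* Otherwise, among the links with $\hat\xi_e<\theta$, take one with the least $\xi_e$. By (8), it has $f_e<1$. Its alternative from (11) has at least two links, and each costs less than $\xi_e$ because costs are positive. These links have reduced cost at least $\theta$, so $\hat\xi_e\ge2\theta$, a contradiction.

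*Step 4: depth doubles.* Put $r:=A+B$, and let $\rho_k$ be the minimum of $r$ over nodes of height at least $k$. Step 3 gives $A,B\ge0$ and $\rho_1\ge2\theta$.

For $2\le k\le H$, let $x$ be a highest node attaining $\rho_k$. An entry $y$ of $x$ satisfies
$$r(y)\le B(y)+\hat\xi_{yx}+A(x)=r(x),$$
and likewise an exit $z$ satisfies $r(z)\le r(x)$. By the choice of $x$, neither can be its parent. Thus all entries and exits of $x$ are children.

The weights (c) at $x$ are consequently actual traffic. They sum to $\Delta$ and each is less than $\Delta$, so $x$ has at least two entries. Choose an exit $z$ and an entry $y\ne z$. By (11) and (1), the turn $y\to x\to z$ costs at least as much as some path from $y$ to $z$ through $\partial$. Hence $\hat\xi_{yx}+\hat\xi_{xz}\ge A(y)+B(z)$, and
$$\rho_k=B(y)+\hat\xi_{yx}+\hat\xi_{xz}+A(z)\ge r(y)+r(z)\ge2\rho_{k-1}.$$
It follows that $r(o)=\rho_H\ge2^H\theta$.

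*Step 5: the contradiction.* Applying (11) and (1) to $e_1$ and $e_2$ gives $\hat\xi_{e_1}\ge B(o)$ and $\hat\xi_{e_2}\ge A(o)$. Equality in (8), together with (A1) and $f_{e_i}<\Delta$, gives
$$\hat\xi_{e_i}=\theta+\xi_{e_i}-\tilde\ell_{e_i}(1)\le\theta+(\Delta^p-1)\,\tilde\ell_{e_i}(1).$$
By (9), $r(o)\le2\Delta^p\theta<2^H\theta$. This contradicts Step 4. ∎

For BPR latencies, the theorem covers every nonnegative fixed toll, including those built from Pigouvian tolls, curvature or betweenness. It also covers flow-dependent marginal-cost tolls. The social optimum itself, which is the oracle of [1], therefore obeys the same lower bound.

## V. EVALUATION ON EXPLICIT NETWORKS

**Setup.** We now exclude bottlenecks caused by missing capacity. Call a network *$N$-adequate* if:

- it has at most $N$ zones, all of equal size;
- all links have the same latency $1+(x/c)^p$;
- every $d\in\mathcal D$ can be routed with $f_e\le c$ on paths of at most $\ln^2N$ links.

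Let $f^\tau(d)$ be the WE under a fixed toll $\tau$. The best guarantee of topology-aware fixed pricing on this class is
$$\Lambda_p(N):=\sup_{G\ N\text{-adequate}}\ \inf_{\tau\ge0}\ \sup_{d\in\mathcal D}\ \max_e\frac{f_e^\tau(d)}{c}.$$

**Theorem 4 (Minimax overload).** *For fixed $p\ge1$ and all sufficiently large $N$,*
$$\exp\Big(0.48\sqrt{(\ln N)/p}\Big)\le\Lambda_p(N)\le\exp\Big(1.49\sqrt{(\ln N)/p}\Big).$$
*The upper bound holds with $\tau=0$. The lower bound holds even if the planner may choose arbitrary positive, strictly increasing perceived costs satisfying (A1).*

*Proof.* Without tolls, (A2) holds with $T=2\ln^2N$. Corollary 1 gives the upper bound, since $\sqrt{2\ln3}<1.49$.

For the lower bound we use the graphs of Lubotzky, Phillips and Sarnak [15]. Let $\Delta-1$ and $q>\Delta^8$ be primes congruent to 1 modulo 4. Their construction gives a connected $\Delta$-regular graph with at most $q^3$ nodes, girth at least $2\log_{\Delta-1}q$, and second largest adjacency eigenvalue at most $2\sqrt{\Delta-1}$.

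Put $x:=\sqrt{(\log_2N)/(3p)}$. By the prime number theorem for arithmetic progressions, we may choose the primes so that
$$y:=\log_2\Delta\in[x-4,\,x-2],\qquad\Delta^{py+3}\le q\le2\Delta^{py+3}.$$
The girth is then at least $2py+6$. The number of nodes is at most $N$, because $3+3y(py+3)\le3p(y+2)^2\le\log_2N$. Make every edge two-way and every node a zone of size $\Delta$.

The demand with one unit on each link is balanced and, for large $\Delta$, has gap $1/2$. Put $k:=\lceil8\ln(2N)\rceil$. Proposition 1 routes $\bar d$ with link flows at most $k$ on paths of at most $k$ links. Following [8], route any $d\in\mathcal D$ by sending a share $\pi_z$ of each trip through $z$. Each of the two phases has demand at most $\bar d$ entrywise. Link flows and path lengths are thus at most $2k$, so the network is $N$-adequate with $c=2k$.

By Theorem 3, every admissible choice of costs has a demand with
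$$\max_e\frac{f_e}{c}\ge\frac{\Delta}{8k}\ge\frac{2^x}{128k}.$$
The claim follows because $\sqrt{(\ln2)/3}>0.48$. ∎

**Small degrees.** The networks in this proof have growing degree. Without tolls, the same rate occurs at degree three. There are 3-regular expanders of logarithmic girth [16]. On these, with latency $1+x^p$ and zones of size 5 at all $N$ nodes, Propositions 1 and 2 and Corollary 1 show that the worst equilibrium link flow is $\exp(\Theta(\sqrt{\log N/p}))$. Electrical routing on the same graphs has polylogarithmic congestion [9].

**Conclusions.** For polynomial costs, a network that can serve its gravity demand protects every traveler against all shifts with the same trip ends, up to a factor $N^{o(1)}$ that we have determined to within $O_p(\log N)$. On locally tree-like networks, overload of this kind survives every fixed toll, even when all links have the same curvature and the capacity is adequate.

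These are asymptotic worst-case results. They do not conflict with the gains that [1] measures on particular road networks. We have not determined the exact constant in Theorem 4. We also do not know whether its lower bound holds against all tolls on bounded-degree networks of identical links.
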